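# From Signs to Weights: Sampling Noise Determines the Runtime of the Compact Genetic Algorithm on Linear Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Simple hill climbers optimize every linear function on $\{0,1\}^n$ in time $O(n\log n)$. No such guarantee was known for an estimation-of-distribution algorithm. The simplest of these, the compact genetic algorithm (cGA), takes steps of size $1/K$ along the sign of a fitness difference. How do the weights of the function survive this sign? We view the cGA as noisy sign descent, in which each bit sees its own weight plus symmetric noise from the other bits. For small steps, we show that the runtime on every linear function is $\Theta(K\sum_k\sqrt{n_k})$, where $n_k$ counts the weights in $(2^{k-1},2^k]$. For large steps, the frequency border $\gamma/n$ is decisive. If $0<\gamma\le0.639$, the cGA with a suitable $K=\Theta(\log n)$ optimizes every linear function, and even every dynamic strictly monotone function, in expected time $O(n\log n)$. We also find exact thresholds for $\gamma$: $\ln 2$ on BinVal and $1$ on Dynamic BinVal. This answers a question of Doerr and Krejca. It also settles a conjecture of Florescu, Kaufmann, Lengler and Schaller, whose predicted runtime holds for every $0<\gamma<1$ but fails at the standard border $\gamma=1$.

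## 1 Introduction

Estimation-of-distribution algorithms (EDAs) optimize a function by repeatedly sampling from a distribution and moving it towards the better samples. Linear functions are the basic test for such heuristics. The (1+1) evolutionary algorithm solves all of them in time $O(n\log n)$ (Droste et al., 2002).

The picture for EDAs is much less complete. Droste (2006) showed that the runtime of the cGA (Harik et al., 1999) with small steps $1/K$ lies between orders $K\sqrt n$ and $Kn$. The two ends are attained by OneMax, with equal weights, and BinVal, with weights $2^{n-i}$. This leaves three questions.

1. What is the runtime for general weights?
2. Can an EDA solve all linear functions in time $O(n\log n)$? Doerr and Krejca (2020) asked this for their own variant of the cGA and singled it out as a goal for any EDA. They also asked whether BinVal remains harder than OneMax when the frequencies of the cGA are kept in $[1/n,1-1/n]$.
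3. Does the cGA solve Dynamic BinVal, whose weights are reshuffled in every iteration, in time $O(n\log n)$? Florescu et al. (2024) conjectured that it does, with these standard borders.

Our starting point comes from deep learning. Jacobs and Burkholz (2026) explain why the Muon optimizer learns features sequentially at small batch sizes. A sign discards magnitudes, but symmetric noise makes the expected sign roughly proportional to its argument. Since their noise scale follows the loss, this remains true throughout training.

The cGA has the same structure, with noise that it generates itself. Weights far below the noise scale receive a proportionally weak signal, and the scale falls as the heavy bits converge. This suggests that comparable weights are learned in parallel and different scales in sequence. We turn this into bounds for the exact discrete process.

**Contributions.**

- **A runtime formula for every linear function.** Theorem 4.2 gives matching upper and lower bounds for small steps. They follow from two smoothing estimates (Lemma 4.1).
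- **An EDA that solves all linear functions in $O(n\log n)$.** Theorem 5.1 proves this for the cGA with borders such as $1/(2n)$. It covers adversarially changing monotone functions.
- **Sharp thresholds for the border.** Theorem 5.2 gives matching negative results. With the standard border, no step size achieves $O(n\log n)$ on BinVal or Dynamic BinVal (Corollary 5.3).

## 2 Related Work

**Linear functions and small steps.** Sudholt and Witt (2019) proved the bound $\Theta(K\sqrt n)$ on OneMax for $K\ge C\sqrt n\log n$. Witt (2018) proved $\Theta(Kn)$ on BinVal for $K\ge Cn\log n$. His lower bound that also covers borders is $\Omega(\min\{n^2,Kn\})$; see Krejca and Witt (2020). For $K=\Theta(\log n)$ this is only $\Omega(n\log n)$. Later work treats multi-valued versions of individual benchmarks (Hamano et al., 2024; Krejca and Witt, 2026). Our square-root potential extends the usual variable drift argument for OneMax to many scales. Position-dependent potentials are standard for the (1+1) algorithm (Witt, 2013).

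**Large steps and genetic drift.** With large steps, many frequencies reach the wrong border and must be repaired. The related algorithm UMDA does this in time $O(n\log n)$ on OneMax (Witt, 2019; Dang et al., 2019). For the cGA, Lengler et al. (2021) prove lower bounds by showing that the sampling variance regulates itself. The closest upper bound is that of Florescu et al. (2024): $O(n\log^{16}n)$ on Dynamic BinVal, with $K=\Theta(\log^2n)$ and border $1/(n\log^7n)$. They also note that monotone functions give a signal to at least one bit in each comparison. The significance-based cGA stores sample histories and solves OneMax and BinVal in $O(n\log n)$ (Doerr and Krejca, 2020; see also Kötzing and Sander, 2026).

**Stochastic smoothing of signs.** We take from Jacobs and Burkholz (2026) the view that state-dependent noise restores magnitudes and thereby orders learning. A related computation for signSGD appears in Xiao et al. (2025). Our noise is discrete and may be far from Gaussian, so we replace Taylor expansions by small-ball estimates. For equal weights, a bound like Lemma 4.1(i) appears in Friedrich et al. (2017).

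## 3 Preliminaries

**The algorithm.** Fix a constant $\gamma\in[0,1]$ and let $b=\gamma/n$. The cGA starts from frequencies $p_i=1/2$. In each iteration it draws $x,y$ independently from $\prod_i\mathrm{Bernoulli}(p_i)$ and sets $Z=x-y$. Let $\zeta=Z$ if $f(x)\ge f(y)$, and $\zeta=-Z$ otherwise. The update is
$$p_i\leftarrow\min\{1-b,\max\{b,\ p_i+\zeta_i/K\}\}.$$
The runtime $T$ is the first iteration that samples the optimum. Throughout, we use the customary grid convention that $M=K(1-2b)$ is a positive even integer (Doerr, 2021).

We write
$$q_i=1-p_i,\qquad j_i=K(q_i-b)\in\{0,\dots,M\},\qquad r_i=2p_iq_i,\qquad R=\sum_ir_i .$$
The set $D=\{i:Z_i\ne0\}$ contains each bit $i$ independently with probability $r_i\le1/2$. The symbol $\Delta$ denotes a one-step change, and one-step expectations are conditional on the past. Constants $c,C>0$ may depend on $\gamma$, and $n$ is sufficiently large.

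**Functions.** A linear function is $f(x)=\sum_iw_ix_i$ with nonzero weights. By symmetry we take $w_i>0$. A function is *strictly monotone* if changing any zero to a one increases it. In the dynamic setting, a new such function is chosen before each iteration, depending on the past and on independent randomness. Dynamic BinVal (DynBV) assigns the weights of BinVal in a fresh uniformly random order. The optimum is always the all-ones string.

**Signals.** The *signal* of bit $i$ is $s_i=\mathbb E[\zeta_i\mid i\in D]$, so that $\mathbb E\zeta_i=r_is_i$.

**Lemma 3.1.** *Let $f$ be strictly monotone. Condition on $D\neq\emptyset$, on the set $D$ itself, and on the common bits of $x$ and $y$. Let $g_i$ be the conditional mean of $\zeta_i$. Then $g_i\ge0$ and $\sum_{i\in D}g_i\ge1$. Consequently $s_i\ge4^{-R}$.*

*Proof.* Conditionally, $Z$ is uniform on $\{\pm1\}^D$, and $f(x)-f(y)$ is odd and strictly increasing in $Z$. Its zero set contains no edge of the cube. Hence its positive set $P$ is upward closed and has measure $\mu\in[1/4,1/2]$.

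Ties contribute zero by symmetry. So $g_i=2\mathbb E[Z_i\mathbf 1_P]$, which is $2^{1-|D|}$ times the number of edges leaving $P$ in direction $i$. By the edge-isoperimetric inequality (Harper, 1964), at least $2^{|D|}\mu\log_2(1/\mu)$ edges leave $P$. Thus $\sum g_i\ge2\mu\log_2(1/\mu)\ge1$.

Finally, $g_i=1$ if $D=\{i\}$, so $s_i\ge\prod_{l\ne i}(1-r_l)\ge4^{-R}$. $\square$

## 4 Frequency Dynamics

We first express the expected update as a smoothed sign, and then derive the runtime from it.

**Recovering the weights from noise.** For a linear function, the symmetry of $Z$ gives
$$s_i=\mathbb E\,\mathrm{Sign}(w_i+\xi_i)=\Pr(-w_i<\xi_i\le w_i),\qquad \xi_i=\sum_{l\ne i}w_lZ_l .\tag{1}$$
This is the identity behind the analysis of Jacobs and Burkholz, with a weight in place of a gradient. Group the bits into *octaves* $\mathcal I_k=\{i:2^{k-1}<w_i\le2^k\}$, and set
$$n_k=|\mathcal I_k|,\qquad \Phi=\sum_{k\in\mathbb Z}\sqrt{n_k}\ \in[\sqrt n,n].$$

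**Lemma 4.1 (Smoothed signals).** *For every linear function the following hold, with absolute constants.*

*(i) If $u>0$ satisfies $\sum_lr_l\min\{1,w_l^2/u^2\}\le6$, then $s_i\ge c\min\{1,w_i/u\}$ for all $i$.*

*(ii) There are $a_i\in(0,1]$, depending only on $w$, such that $\sum_ia_i\ge\Phi/8$ and $\sum_ia_ir_is_i\le C$ in every state.*

Proof. See Appendix A. $\square$

Part (i) says that below the noise scale $u$, the signal is at least proportional to the weight. Part (ii) limits the progress that all octaves can make at once.

**Theorem 4.2 (Runtime for arbitrary weights).** *For each $\varepsilon>0$ there are $c,C>0$ such that, on every linear function, each of the following holds with probability at least $1-\varepsilon$.*

*(i) For every $K$, we have $T\ge\min\{cK\Phi,e^{\Phi/64}\}$.*

*(ii) Suppose $K\ge C\Phi\log n$, and also $K\ge Cn$ if $\gamma>0$. Then $T\le CK\Phi$.*

*Proof sketch. By Lemma 4.1(ii), $\sum_ia_iq_i$ falls at rate $O(1/K)$. For the upper bound, we sum over octaves the square root of the remaining error. Applying Lemma 4.1(i) at the current noise scale shows that this sum falls at rate $\Omega(1/K)$. Appendix A has the details.* $\square$

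An octave therefore costs as much as OneMax on its bits, and the costs of different octaves add.

**Example 4.3.** For $w_i=i^d$ with fixed $d\ge0$, we get $\Phi=\Theta(\sqrt n)$. For $w_i=(1+\mu)^i$ with $1/n\le\mu\le1$, we get $\Phi=\Theta(n\sqrt\mu)$, which covers the whole range between OneMax and BinVal. If $w_{\max}/w_{\min}$ is polynomial in $n$, then $\Phi=O(\sqrt{n\log n})$ by Cauchy–Schwarz.

## 5 Border Thresholds

The previous upper bound used steps small enough to avoid mistakes. We now allow $K=\Theta(\log n)$. The border makes it possible to repair mistakes, but it also keeps converged bits producing noise, which weakens all signals.

The balance is measured by $J=\sum_ia_ij_i$ for positive coefficients $a_i$. A bit with $j_i=0$ has $\mathbb E\Delta j_i=r_i(1-s_i)/2$. Every other bit has $\mathbb E\Delta j_i\le-r_is_i$. Hence
$$\mathbb E\Delta J\le-G,\qquad G=\sum_ia_ir_is_i-\frac12\sum_{i:j_i=0}a_ir_i(1+s_i).\tag{2}$$
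The first sum is the total smoothed signal. The second is the movement discarded at the upper border. Comparing them when the noise level $R$ is large gives the thresholds in Table 1.

| Setting | Threshold $\gamma_c$ |
|---|---|
| All static or dynamic strictly monotone functions | $\gamma_*=0.6392\ldots$, the root of $2\gamma=1+e^{-2\gamma}$ |
| BinVal | $\ln2=0.6931\ldots$ |
| DynBV | $1$ |

*Table 1: Thresholds for the border $\gamma/n$.*

**Theorem 5.1 (Below the threshold).** *In each setting of Table 1, let $0<\gamma<\gamma_c$. There is $C$ such that $K\ge C\log n$ implies $\mathbb ET\le CKn$, from any initial state. In particular, with border $1/(2n)$ and a suitable $K=\Theta(\log n)$, the cGA optimizes every linear function in expected time $O(n\log n)$.*

*Proof sketch. When the noise is large, $J$ decreases at a constant rate. When it is bounded, every bit has a constant signal. One potential covers both cases. With $m$ bits near the wrong border, it loses $\Omega(K)$ within $O(n/m+K\sqrt{n/m})$ expected iterations. Summing over $m$ gives the bound. The complete argument is in Appendix B.* $\square$

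**Theorem 5.2 (Sharpness).** *There is $c>0$ such that, for all $K$ and $t\ge1$:*

*(i) If $\gamma_*<\gamma\le1$, an adaptive reordering of the BinVal weights forces $\Pr(T\le t)\le2t^2e^{-cn/K}$.*

*(ii) If $\ln2<\gamma\le1$, the same bound holds on static BinVal.*

*(iii) If $\gamma=1$, then $\Pr(T\le t)\le2t^2e^{-cn/K^3}$ on DynBV.*

*Proof sketch. We bound the probability of sampling the optimum by a product of concave functions of the $j_i$. Near the optimum, the sign of $G$ makes this product a supermartingale. Case (iii) is critical and needs a second-order term. See Appendix C.* $\square$

**Corollary 5.3 (Standard borders).** *Let $\gamma=1$ and fix $\varepsilon>0$. For every $K$, with probability at least $1-\varepsilon$, the cGA needs $\Omega(n^2/\log n)$ iterations on BinVal. On DynBV it needs $\Omega(n^{4/3}/\log^{1/3}n)$.*

Proof. See Appendix C. $\square$

**Remark 5.4.** OneMax can be solved in $O(n\log n)$ with standard borders (Sudholt and Witt, 2019). So BinVal does remain harder, which answers the question of Doerr and Krejca. On DynBV, the runtime conjectured by Florescu et al. holds for every fixed $\gamma\in(0,1)$, while their proposed setting $\gamma=1$, $K=\Theta(\log n)$ needs time $\exp(\Omega(n/\log^3n))$. This bound takes effect only when $n\gg K^3$, so it is compatible with good performance at moderate $n$.

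## 6 Discussion and Conclusion

The cGA observes only comparisons, yet its own sampling noise makes its expected update sensitive to the sizes of the weights. For small steps, this determines the runtime on every linear function up to constants. For large steps, the cGA matches the $O(n\log n)$ guarantee of hill climbers if the border discards less than the signal supplies. Halving the standard border is enough for all strictly monotone functions.

Two gaps remain. The threshold for the class of static linear functions lies in $[\gamma_*,\ln2]$, and we do not determine it. With standard borders, our bounds on the best runtime for BinVal are $\Omega(n^2/\log n)$ and $O(n^2\log n)$.

## A Proofs for the Frequency Dynamics

**Proof of Lemma 4.1(i).** Write $\xi_i=X-X'$, where $X=\sum_{l\ne i}w_lx_l$ and $X'$ is an independent copy.

The bits with $w_l>u$ all take their likelier value with probability at least $\prod_{w_l>u}(1-r_l)\ge4^{-6}$. The remaining part of $X$ has variance at most $3u^2$, so it is within $3u$ of its mean with probability at least $2/3$. Thus $X$ lies in a fixed interval of length $6u$ with probability at least $c_0=\frac23 4^{-6}$.

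Cover this interval by at most $1+6u/w_i$ disjoint half-open intervals of length $w_i$. By Cauchy–Schwarz, $X$ and $X'$ fall in the same one with probability at least $c_0^2/(1+6u/w_i)$. Now apply (1). $\square$

**Proof of Lemma 4.1(ii).** Define
$$\nu_k=\sum_{l\le k}2^{-(k-l)/2}\sqrt{n_l},\qquad\rho_k=2^k\nu_k,\qquad a_i=w_i/\rho_k\quad(i\in\mathcal I_k).$$
Then $\nu_k\ge\sqrt{n_k}$, $\sum_k\nu_k\le4\Phi$ and $\rho_{k+1}\ge\sqrt2\rho_k$. Hence $a_i\le1$. Summing over nonempty octaves, Cauchy–Schwarz gives
$$\sum_ia_i\ge\frac12\sum_k\frac{n_k}{\nu_k}\ge\frac{\Phi^2}{2\sum_k\nu_k}\ge\frac\Phi8 .$$

Let $S_k=\sum_{i\in\mathcal I_k}w_iZ_i$ and $S=\sum_kS_k$. We claim that for each nonempty octave,
$$\mathbb E[S_k\,\mathrm{Sign}(S)]\le640\,\mathbb E\frac{|S|}{1+S^2/\rho_k^2}.\tag{3}$$
Condition on $D$ and on $S-S_k=z$. By symmetry we may take $z\ge0$. Then $S_k$ is a Rademacher sum with variance $v^2\le n_k4^k\le\rho_k^2$, and we may assume $v>0$. Pairing $S_k$ with $-S_k$ gives
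$$\mathbb E[S_k\,\mathrm{Sign}(S_k+z)]\le\mathbb E\big[|S_k|\mathbf 1_{|S_k|\ge z}\big]\le\min\{v,v^2/z\}\le\frac{2v^2}{v+z}.$$

Since $\mathbb ES_k^4\le3v^4$, the Paley–Zygmund inequality gives $\Pr(|S_k|\ge v/2)\ge3/16$. Chebyshev's inequality and symmetry then give $\Pr(v/2\le S_k\le4v)\ge1/16$. On this event $v/2\le S\le4(v+z)$, so
$$\frac{S}{1+S^2/\rho_k^2}\ge\frac{v^2S}{v^2+S^2}\ge\frac{v^2}{5S}\ge\frac{v^2}{20(v+z)}.$$
This proves (3).

Put $t_k=|S|/\rho_k$. Dividing (3) by $\rho_k$ and summing yields
$$\sum_ia_ir_is_i\le640\,\mathbb E\sum_k\frac{t_k}{1+t_k^2}\le640\cdot7 .$$
The last step uses $t/(1+t^2)\le\min\{t,1/t\}$ and $\rho_{k+1}\ge\sqrt2\rho_k$. $\square$

**Lemma A.1.** *In the static or dynamic setting, suppose that fixed $a_i\in(0,1]$ satisfy $\sum_ia_ir_is_i\le C_0$ at all times. Let $\alpha=\sum_ia_i$. For each $\varepsilon>0$ there is $c=c(C_0,\varepsilon)>0$ such that, for large $\alpha$, we have $T\ge\min\{cK\alpha,e^{\alpha/8}\}$ with probability at least $1-\varepsilon$.*

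*Proof.* The quantity $Q=\sum_ia_iq_i$ starts at $\alpha/2$ and satisfies
$$-K\Delta Q\le\sum_ia_i\zeta_i+|\{i\in D:p_i=b\}| .$$
The last term has mean at most $2$. The first has mean at most $C_0$ and second moment $\sum_ia_i^2r_i\le\alpha$. By Doob's $L^2$ inequality,
$$\mathbb E\max_{t'\le t}(Q_0-Q_{t'})\le\frac{(C_0+2)t+2\sqrt{t\alpha}}K .$$
Take $t\le cK\alpha$ with $c$ small. By Markov's inequality, $Q\ge\alpha/4$ up to time $t$ with probability at least $1-\varepsilon/2$. In such states an iteration samples the optimum with probability at most $2e^{-\alpha/4}$. A union bound over at most $e^{\alpha/8}$ iterations finishes the proof. $\square$

**Proof of Theorem 4.2.** Part (i) follows from Lemmas 4.1(ii) and A.1.

For (ii), let $T'$ be the minimum of $T$ and the first time that some $p_i<1/4$. We work before time $T'$.

Set $\psi(q)=(q-b)^2/q$, read as $\psi(q)=q$ if $b=0$. Then $q-2b\le\psi(q)\le1$ and $\psi'(q_i)r_i\ge\psi(q_i)/2$. We claim that
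$$\mathbb E\Delta\psi(q_i)\le-\frac{\psi(q_i)s_i}{2K}+\frac{16}{K^2}\mathbf 1_{\gamma>0}.\tag{4}$$
This is immediate for $b=0$. For $b>0$ we may assume $K\ge1/b$. At $q_i=b$, the increase is at most $1/(bK^2)$ and occurs with probability at most $2b$. At $q_i>b$, the new value of $q_i$ is at least $q_i/2$. Taylor's theorem with $\psi''(q)=2b^2/q^3$ and $r_i\le2q_i$ then gives (4).

Define
$$Y_k=\sum_{i\in\mathcal I_k}\psi(q_i),\qquad V=\sum_k\big(\sqrt{1+Y_k}-1\big)\in[0,\Phi].$$

Suppose first that $\sum_kY_k\ge1$. By continuity there is $u>0$ with $\sum_l\psi(q_l)\min\{1,w_l^2/u^2\}=1$. Since $r_l\le2\psi(q_l)+4b$, Lemma 4.1(i) applies to this $u$. Put $z_k=\min\{1,2^k/u\}$ and $y_k=Y_kz_k^2$, so that $\sum_ky_k\ge1$. Concavity and (4) give
$$\mathbb E\Delta V\le-\frac cK\sum_k\frac{Y_kz_k}{\sqrt{1+Y_k}}+\frac{8n}{K^2}\mathbf 1_{\gamma>0}.$$
Moreover,
$$\sum_k\frac{Y_kz_k}{\sqrt{1+Y_k}}=\sum_k\frac{y_k}{\sqrt{z_k^2+y_k}}\ge\frac{\sum_ky_k}{\sqrt{1+\sum_ky_k}}\ge\frac1{\sqrt2}.$$
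As $K\ge Cn$ when $\gamma>0$, we obtain $\mathbb E\Delta V\le-c'/K$.

Suppose next that $\sum_kY_k<1$. Then $\mathbb E\Delta V\le1$ by (4), and $\sum_iq_i\le3$. Since $1-q\ge e^{-2q}$ on $[0,3/4]$, the optimum is sampled with probability at least $e^{-6}$. So there are at most $e^6$ such iterations in expectation.

Summing the drift of $V$ gives $\mathbb ET'=O(K\Phi)$. Hence $T'\le t:=C'K\Phi$ with probability at least $1-\varepsilon/2$.

It remains to exclude $T'<T$. Each $\zeta_i$ has nonnegative mean, and upper clipping is inactive while $p_i\le1/2$. So if $p_i$ falls below $1/4$ by time $t$, the martingale with increments $(\zeta_i-\mathbb E\zeta_i)/K$ reaches absolute value $1/8$. By the maximal Azuma–Hoeffding inequality, this happens for some $i$ with probability at most $2ne^{-K^2/(128t)}$. This is at most $\varepsilon/2$ when $K\ge C\Phi\log n$ and $C$ is large. $\square$

## B Optimization Below the Threshold

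### B.1 Signal and border

Let $G^\circ=\sum_ia_ir_is_i-b\sum_ia_i(1+s_i)$. Since $r_i\le2b$ when $j_i=0$, we have $G\ge G^\circ$.

For any reordering of BinVal, $s_i$ is the probability that no more significant bit lies in $D$. Hence $\sum_ir_is_i=\Pr(D\ne\emptyset)$. Note also that $\Pr(D=\emptyset)\le e^{-R}$.

*Monotone functions.* Take $a_i=1$ and let $B=\{i\in D:j_i=0\}$. By Lemma 3.1,
$$\sum_{i\in D}g_i-\frac12\sum_{i\in B}(1+g_i)\ge\frac{1+\mathbf 1_{B=\emptyset}}2-\mathbf 1_{D=\emptyset}-\frac{|B|}2 .$$
Taking expectations,
$$G\ge\frac{1+(1-2b)^n}2-\gamma-e^{-R}.\tag{5}$$

*BinVal.* Take $a_i=(1-b)^{n-i}$ for $0\le i\le n$, and put $s_{n+1}=\Pr(D=\emptyset)$. Then $r_is_i=s_i-s_{i+1}$ and $a_i-a_{i-1}=ba_i$. Summation by parts gives $\sum_{i\ge1}a_ir_is_i=a_0+b\sum_{i\ge1}a_is_i-s_{n+1}$. Since $b\sum_{i\ge1}a_i=1-a_0$,
$$G^\circ=2(1-b)^n-1-\Pr(D=\emptyset).\tag{6}$$

*DynBV.* Take $a_i=1$. Here
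$$s_i=\mathbb E\frac1{1+|D\setminus\{i\}|}=\int_0^1\prod_{l\ne i}(1-r_lv)\,dv .$$
Jensen's inequality gives $s_i\ge1/(1+R)$, and the integral gives $s_i\le1/(R-r_i)$. For $R>1/2$ we get
$$1-\gamma-e^{-R}-\frac1{R-1/2}\le G^\circ\le1-\gamma-\frac\gamma{1+R}.\tag{7}$$

Now let $0<\gamma<\gamma_c$. In all three settings $a_i\in[1/2,1]$ and $G\ge-1$. By (5)–(7), there are constants $A\ge1$ and $\eta\in(0,1]$ such that
$$R\ge A\quad\Longrightarrow\quad G\ge2\eta .\tag{8}$$

### B.2 The potential

Fix
$$R_0=38A,\qquad s_0=4^{-R_0},\qquad C_1=e^{7R_0},\qquad\lambda=\frac{\min\{s_0,\eta\}}{4C_1}.$$
The constant in $K\ge C\log n$ is chosen large in terms of these. We let the algorithm continue after time $T$.

For a set $I$ of bits, write $R_I=\sum_{i\in I}r_i$ and $D_I=|D\cap I|$. If $R\le R_0$, then every $s_i\ge s_0$, and
$$\mathbb E\big[D_I^2e^{D_I}\big]\le\mathbb Ee^{2D_I}-1\le e^{7R_I}-1\le C_1\min\{1,R_I\}.\tag{9}$$
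Any increasing function $\phi$ with $|\phi''|\le\lambda\phi'$ satisfies
$$|\phi(z+v)-\phi(z)-\phi'(z)v|\le\lambda\phi'(z)v^2e^{|v|}.\tag{10}$$
One such function is $h(z)=\lambda^{-1}\log(1+e^{\lambda z})$. It also satisfies $h(z)=z+h(-z)$, $h(z)\le e^{\lambda z}/\lambda$ and $0<h'(z)\le\min\{1,e^{\lambda z}\}$.

Define
$$W=2\sum_ia_ih(j_i-M/2),\qquad U=J-W,\qquad\Psi=W+h(U-2AK).$$
Roughly, $W$ measures the bits on the wrong side, and $U/K$ measures the noise level.

To make this precise, let $d_i=\min\{j_i,M-j_i\}$. Then $U=\sum_ia_i\big(d_i-2h(d_i-M/2)\big)$. The term $2h(d_i-M/2)$ is at most $1/n$ if $d_i\le M/4$, and at most $2/\lambda\le d_i/2$ otherwise. Hence $\frac14\sum_i d_i-1\le U\le\sum_i d_i$. Together with $d_i/K\le r_i\le2b+2d_i/K$, this gives
$$U/K\le R\le8U/K+3,\qquad0\le\Psi\le J+K.\tag{11}$$
Also $|\Delta U|\le|D|$, because $|1-2h'|\le1$.

Let $L=\{i:p_i\le1/2\}$. Call a state *active* if $R\ge19A$ or $R_L\ge1/6$.

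**Lemma B.1.** *In every state $\mathbb E\Delta\Psi\le n^{-3}$. In active states $\mathbb E\Delta\Psi\le-c_1$, for a constant $c_1>0$.*

*Proof.* Suppose $R>R_0$. Then $U-2AK\ge KR/16$ by (11). Write $\Psi=J-2AK+h(2AK-U)$. By (2) and (8),
$$\mathbb E\Delta\Psi\le-2\eta+\mathbb Eh(|D|-KR/16)\le-2\eta+\lambda^{-1}e^{\lambda R(2-K/16)}\le-\eta .$$

Suppose $R\le R_0$. If $j_i>0$, clipping can only decrease the new value of $j_i$. So (10) gives
$$\mathbb E\Delta h(j_i-M/2)\le h'(j_i-M/2)\,r_i(3\lambda-s_0)\le-h'(j_i-M/2)\,r_is_0/2 .$$
The derivative is at least $1/2$ for $i\in L$. Bits with $j_i=0$ add at most $2nh(1-M/2)\le n^{-4}$ to $W$. Thus $\mathbb E\Delta W\le-s_0R_L/4+n^{-4}$.

Let $\omega=h'(U-2AK)$. By (9), (10) and $\Delta U=\Delta J-\Delta W$,
$$\mathbb E\Delta\Psi\le\mathbb E\Delta W+\omega(\mathbb E\Delta U+\lambda C_1)\le-(1-\omega)\frac{s_0R_L}4+\omega(\eta-G)+n^{-4}.$$
If $R\ge A$, then $\eta-G\le-\eta$. If moreover $R\ge19A$, then $\omega\ge1/2$ by (11). If $R<A$, then $\eta-G\le2$ and $\omega\le e^{-\lambda AK}\le n^{-4}$. Both claims follow in each case. $\square$

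### B.3 Reaching active states

Call a state *excited* if $R\ge20A$ or $\sum_{i:p_i\le1/3}p_i\ge1/4$. Let $\ell=\lfloor K/(504A)\rfloor$.

**Lemma B.2.** *From an excited state, the next $\ell$ iterations all start in active states with probability at least $1/2$.*

*Proof.* Choose an inclusion-minimal set $I$ of bits that witnesses one of the two conditions. In the first case $20A\le R_I\le20A+1/2$. In the second, $1/4\le\sum_{i\in I}p_i\le7/12$, so $1/3\le R_I\le7/6$.

Consider the running total of $D_I$. While it is at most $K/12$, the value $R_I$ has changed by at most $1/6$, and each $p_i$ with $i\in I$ by at most $1/12$. The state is then active and $R_I\le21A$. If we stop the total once it exceeds $K/12$, its mean after $\ell$ iterations is at most $21A\ell\le K/24$. Markov's inequality gives the claim. $\square$

**Lemma B.3.** *Consider a state that is not excited and has $m$ frequencies at most $1/3$. Then $\Psi\le K(m+31A)$. The expected time until an excited state is reached or the optimum is sampled is $O(1)$ if $m=0$, and $O(n/m+K\sqrt{n/m})$ otherwise.*

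*Proof.* A state that is not excited has no frequency in $[1/4,1/3]$. So $I=\{i:p_i\le1/3\}$ stays fixed until an excited state is reached.

For $i\notin I$ we have $q_i\le3r_i/2$, so these $q_i$ sum to at most $30A$. With (11), this bounds $\Psi$. If $m=0$, it also shows that each iteration samples the optimum with probability at least $e^{-60A}$.

Let $m\ge1$, $\beta=bm$ and $H=\sum_{i\in I}(M-j_i)$. Then $\beta+H/K=\sum_{i\in I}p_i$, which is less than $1/4$ and at most $R_I$. Define $\phi$ on $[0,\infty)$ by $\phi(0)=0$ and
$$\phi'(z)=\frac{e^{-\lambda z}}\beta+\sqrt{\frac K{\beta(z+1/\lambda)}} .$$
Then $|\phi''|\le\lambda\phi'$ and $\phi(K)\le1/(\lambda\beta)+2K/\sqrt\beta$. Furthermore,
$$\phi'(H)(\beta+H/K)\ge\sqrt\lambda .$$
For $H=0$ this follows from the first term of $\phi'$. For $H\ge1$ it follows from the second term and $\beta+H/K\ge2\sqrt{\beta H/K}$.

Let $v=\min\{\Delta H,K/2\}$. Then $|v|\le D_I$, $v\ge\Delta H-\lambda D_I^2$ and $H+v\le K$. Lower clipping only increases $H$, so $\mathbb E\Delta H\ge s_0R_I$. By (9) and (10),
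$$\mathbb E\Delta\phi(\min\{H,K\})\ge\mathbb E\phi(H+v)-\phi(H)\ge\phi'(H)R_I(s_0-2\lambda C_1)\ge s_0\sqrt\lambda/2 .$$
The expected waiting time is therefore at most $2\phi(K)/(s_0\sqrt\lambda)$. Substituting $\beta=\gamma m/n$ completes the proof. $\square$

**Proof of Theorem 5.1.** Divide time into phases starting at $0=t_0<t_1<\cdots$. A phase waits until the state is excited or the optimum has been sampled, and then runs for $\ell$ more iterations. Set
$$X_k=(\Psi_{t_k}/K+1)\mathbf 1_{T>t_k}\in[0,n+2],\qquad\tau(z)=C_2\left(\frac n{1+z}+K\sqrt{\frac n{1+z}}\right).$$

Condition on the history at $t_k$, with $T>t_k$. For a large constant $C_2$, the expected phase length is at most $\tau(X_k)\le2C_2Kn$. Indeed, in the case $m\ge1$ of Lemma B.3 we have $1+X_k\le34Am$. The other cases and the final $\ell$ iterations are covered by $\tau(X_k)\ge C_2K/2$.

When the wait ends, either the optimum has been sampled, which removes the additive $1$ in $X_k$, or the state is excited. In the second case Lemma B.2 provides at least $\ell/2$ active iterations in expectation. Lemma B.1 and optional stopping give
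$$\mathbb E[X_{k+1}-X_k]\le2C_2n^{-2}-\min\{1,c_1\ell/(2K)\}\le-c_2$$
for a constant $c_2>0$.

The function $\Lambda(z)=\int_0^z\tau$ is concave, so $\mathbb E\Lambda(X_{k+1})\le\Lambda(X_k)-c_2\tau(X_k)$. Summing over phases,
$$\mathbb ET\le\Lambda(n+2)/c_2=O(n\log n+Kn)=O(Kn).\qquad\square$$

## C Sharpness of the Thresholds

**Proof of Theorem 5.2.** Take $a_i=(1-b)^{n-i}$ in case (ii) and $a_i=1$ otherwise, so that $a_i\in[1/3,1]$. Let $\delta\in(0,1/10]$ be chosen below and put $\theta=\delta/K$. We show that
$$\Pr(T\le t)\le2t^2e^{-\theta\delta n/3}.\tag{12}$$
This is trivial if $\delta n<1$, so assume $\delta n\ge1$.

Define
$$F=\prod_i\big(1-\theta a_ij_i-\theta^2j_i^2\big),\qquad N=|\{i:j_i>0\}| .$$
The $i$-th factor is at least $1-2\theta j_i\ge\max\{1-2\delta,p_i\}$. Hence an iteration samples the optimum with probability at most $2F$. Also $F\le e^{-\theta N/3}$.

*One step.* If $D\neq\emptyset$, condition on the order of the weights and on the most significant bit $i^*\in D$. More significant bits do not move. The factor of $i^*$ is multiplied by at most $1+\theta(a_{i^*}\mathbf 1_{j_{i^*}>0}+5\delta)$.

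For the less significant bits $l$, the steps $\zeta_l=Z_{i^*}Z_l$ are independent and symmetric. The expected multiplier of the factor of $l$ is at most
$$\begin{cases}1-\theta a_lb(1-b),&j_l=0,\\1-\theta^2r_l,&0<j_l<M,\\1+2\theta b,&j_l=M.\end{cases}$$
In particular, the next value $F'$ always satisfies $\mathbb EF'\le e^{4\theta}F\le2F$.

Let $\kappa=\min\{\theta,1/R\}$. Each of the three bounds is at most $\exp(\theta(e_l-a_lb-\kappa r_l))$, where $e_l=3b\mathbf 1_{j_l>0}+b^2+2\theta b$.

Suppose now that $N\le\delta n$, so that $\sum_le_l\le6\delta$. Set
$$X=a_{i^*}\mathbf 1_{j_{i^*}>0}-\sum_{l\text{ less significant than }i^*}(a_lb+\kappa r_l),$$
with $X=0$ if $D=\emptyset$. Since $|X|\le2$ and $\theta\le\delta$,
$$\mathbb EF'/F\le\mathbb Ee^{\theta(X+11\delta)}\le1+\theta(\mathbb EX+O(\delta)).$$
Here and below the implied constants are absolute.

Bit $i$ equals $i^*$ with probability $r_is_i$, and is less significant than $i^*$ with probability $1-s_i$. Moreover, $\sum_{j_i=0}a_ir_is_i=2b\sum_ia_is_i+O(\delta)$. Therefore
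$$\mathbb EX=\sum_{i:j_i>0}a_ir_is_i-\sum_i(a_ib+\kappa r_i)(1-s_i)\le G^\circ-\kappa(R-1)+O(\delta),$$
and so
$$\mathbb EF'/F\le1+\theta\big(G^\circ-\kappa(R-1)+O(\delta)\big).\tag{13}$$
In all three cases $R\ge2\gamma(1-b)>1$. We now choose $\delta$ so that the bracket in (13) is negative.

*Case (i).* The adversary gives the largest weights to the $n-N$ bits with $j_i=0$. The $k$-th of these has signal at least $(1-2b)^{k-1}$. Hence
$$G^\circ\le1-\gamma-\frac{1-(1-2b)^{n-N}}2=\frac{1+e^{-2\gamma}}2-\gamma+O(\delta).$$
Since $\gamma>\gamma_*$, a small constant $\delta$ suffices.

*Case (ii).* By (6), $G^\circ\le2e^{-\gamma}-1<0$. Again a small constant $\delta$ suffices.

*Case (iii).* Here $R\ge3/2$. By (7),
$$G^\circ-\kappa(R-1)\le-\frac1{2R}-\frac{\min\{\theta R,1\}}3\le-\frac{\sqrt\theta}3 .$$
Take $\delta=\delta_0/K$, so that $\sqrt\theta=\sqrt{\delta_0}/K$. For a small absolute constant $\delta_0$, this outweighs the error $O(\delta_0/K)$.

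*Conclusion.* If $N\le\delta n$, then $\mathbb EF'\le F$. Otherwise $\mathbb EF'-F\le F\le e^{-\theta\delta n/3}$. Initially $N=n$, so $\mathbb EF_t\le(t+1)e^{-\theta\delta n/3}$ for all $t$. A union bound over the first $t$ iterations gives (12). Finally, $\theta\delta=\delta^2/K$ has order $1/K$ in cases (i) and (ii), and order $1/K^3$ in case (iii). $\square$

**Proof of Corollary 5.3.** Both functions satisfy $\sum_ir_is_i\le1$. Lemma A.1 with $a_i=1$ gives $T\ge\min\{c'Kn,e^{n/8}\}$ with probability at least $1-\varepsilon$.

Let $c$ be the constant of Theorem 5.2. The bound above proves the claim if $K\ge cn/(5\log n)$ on BinVal, or if $K^3\ge cn/(5\log n)$ on DynBV. For smaller $K$, Theorem 5.2 gives $\Pr(T\le n^2)\le2/n$. $\square$
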